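# Collision-free Movement Among Few Obnoxious Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the collision-free movement problem of Molter and Zehavi, $k$ interchangeable main robots on a graph must reach positions that induce a subgraph with a given property. There are $\ell$ obnoxious robots in their way, and every move costs one unit of energy. We ask whether this problem can be solved by algorithms that ignore collisions, and show that it can when $k+\ell$ is small. For every graph property, the problem reduces in $2^{(k+\ell)^{O(1)}}n^{O(1)}$ time to instances of the movement problem of Demaine, Hajiaghayi, and Marx on the same graph. In particular, reaching a connected formation with minimum energy is fixed-parameter tractable in $k+\ell$ on all graphs.

Two hardness results mark the limits of the reduction. For unbounded $k$, a single obnoxious robot makes it NP-hard to compute the energy of a given formation, even on planar graphs. If connectivity is measured in a separate communication graph, the problem is W[1]-hard in $k+\ell$, even when the robots move on a forest.

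## 1 Introduction

A team of robots often needs to reach some formation, such as a connected one, without any preference for where the formation is built or which robot takes which place. Molter and Zehavi [14] recently introduced a collision-free model of this task. It has $k$ *main robots*, which build the formation, and $\ell$ *obnoxious robots*, which are movable obstacles. The *energy* is the total number of moves, and it must not exceed a budget $c$. On arbitrary graphs, two extreme cases are known to be fixed-parameter tractable (FPT) in the number of robots.

1. **Many main robots and no obstacles.** If $\ell=0$, collisions can be removed at no cost [14]. The algorithms of Demaine, Hajiaghayi, and Marx [8], which ignore collisions, then handle connectivity and many other formations.
2. **One main robot and many obstacles.** Deligkas, Eiben, Ganian, Kanj, and Ramanujan [6] route a single main robot to a given destination with minimum energy in $f(\ell)\,n^{O(1)}$ time.

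The first result relies on the energy being a sum with one term per robot, each depending only on where that robot ends. Obstacles destroy this structure. One robot may clear the way for all others, or push an obstacle into their path. This raises the following question.

> **Can the effect of the obnoxious robots be computed in advance, independently of the formation, so that algorithms that ignore collisions find optimal collision-free plans?**

We show that it can, for every property and on every graph, in time that is FPT in $k+\ell$.

The closest work is that of Molter and Zehavi [14]. They prove that reaching a connected formation is W[1]-hard in $k+c$, and NP-hard on subgraphs of grids for $k=2$. Both reductions use unboundedly many obnoxious robots. Their fixed-parameter algorithms for $\ell>0$ have the energy in the parameter and restrict the graph. They mention $\ell$ among the parameters left for future study.

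Related exact algorithms treat main robots with individually prescribed destinations. For more than one main robot, they too restrict the graph: to rectangular grids [9], to bounded treewidth [6], or to discretized simple polygons [4]. For general graphs, Deligkas et al. [6] give an FPT approximation with additive error $O((k+\ell)^5)$. Our main robots are interchangeable, and our proofs depend on this. On the other hand, their destinations are not known in advance.

### 1.1 Our Contributions

We write **Collision-Free Movement to $\Pi$** for the problem in which the final positions of the main robots must induce a graph with property $\Pi$. Definitions are in Section 3. All our algorithms are deterministic. For connectivity we obtain the following.

**Theorem 1.** *Collision-Free Movement to Connectivity can be solved in $2^{(k+\ell)^{O(1)}}n^{O(1)}$ time on all graphs.*

This follows from our main result, which does not refer to any property. Let $R$ and $O$ be the starting vertices of the main and obnoxious robots. For a set $X$ of $k$ vertices, let $\operatorname{opt}(X)$ be the least energy needed to bring the main robots onto $X$. A *cost table* is a function $w:R\times V\to\mathbb N\cup\{\infty\}$, and its value on $X$ is

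$$w(X)=\min\Big\{\sum_{r\in R}w(r,\sigma(r))\ \Big|\ \sigma:R\to X\text{ is a bijection}\Big\}.$$

Minimizing $w(X)$ subject to $G[X]\in\Pi$ is the problem studied in [8]. We call $w$ *separated* if for every vertex $v$, the entry $w(r,v)$ is finite for at most one $r$.

**Theorem 2.** *Given $G=(V,E)$, $R$, $O$, and a set $S\subseteq V$ with $|S|\le k$, one can compute in $2^{(k+\ell)^{O(1)}}n^{O(1)}$ time a family $\mathcal T$ of $2^{(k+\ell)^{O(1)}}\log n$ separated cost tables such that, for every set $X$ of $k$ vertices:*

- *(a) $\operatorname{opt}(X)\le w(X)$ for all $w\in\mathcal T$.*
- *(b) If $\operatorname{opt}(X)<\infty$, then $w(X')\le\operatorname{opt}(X)$ for some $w\in\mathcal T$ and some $X'$ with $G[X']\cong G[X]$ and $X'\cap S=X\cap S$.*

The treewidth criterion of [8] therefore extends to collision-free movement. It is exact for properties that leave no robot isolated.

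**Theorem 3.** *Let $\Pi$ be decidable and closed under adding edges.*

- *(i) If the edge-minimal members of $\Pi$ have bounded treewidth, then Collision-Free Movement to $\Pi$ is FPT in $k+\ell$.*
- *(ii) If they have unbounded treewidth, and no member of $\Pi$ with at least two vertices has an isolated vertex, then the problem is W[1]-hard in $k+c$, even for $\ell=0$.*

For example, formations with a perfect matching or a Hamiltonian cycle are tractable, while formations of minimum degree at least three are hard. The assumption on isolated vertices cannot be dropped from (ii) unless FPT = W[1] (Remark 10).

In **Collision-Free Movement to Targets**, the input contains a set $X^\star$ of $k$ vertices, and we ask whether $\operatorname{opt}(X^\star)\le c$.

**Theorem 4.** *The following problems are FPT in $k+\ell$:*

- *(i) Collision-Free Movement to Targets, on all graphs;*
- *(ii) Collision-Free Movement to $\Pi$ for every decidable $\Pi$, on graphs that exclude a fixed minor.*

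The case $k=1$ of (i) is the single-robot theorem of [6].

Two further results show what cannot be improved. For $\ell=0$, the value $\operatorname{opt}(X^\star)$ is the cost of a minimum-weight matching. One might therefore hope that the time in Theorem 2 can be made polynomial in $k$ for fixed $\ell$. This fails already with one obstacle, unless P = NP.

**Theorem 5.** *Collision-Free Movement to Targets is NP-hard even if $\ell=1$ and $G$ is planar.*

One might also hope to take $X'=X$ in Theorem 2(b). We could then measure connectivity in a separate communication graph, which is FPT for $\ell=0$ by [8]. This is impossible unless FPT = W[1].

**Theorem 6.** *Given $G,R,O,c$ and a second graph $G'$ on $V(G)$, deciding whether some $X$ with $\operatorname{opt}(X)\le c$ is connected in $G'$ is W[1]-hard in $k+\ell$, even if $G$ is a forest.*

### 1.2 Further Related Work

Movement problems without collision constraints were introduced by Demaine et al. [7]. Feasibility of collision-free motion on graphs was studied by Kornhauser, Miller, and Spirakis [13]. For identical robots without obstacles, optimal plans come from matchings and flows [2, 18].

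Routing one robot among many obstacles is NP-hard [16] and W[1]-hard in the energy [5]. Theorem 5 treats the opposite case of many robots and one obstacle. Geft [11] proves NP-hardness on trees for two teams of interchangeable robots with prescribed targets, where both teams have unbounded size.

## 2 Overview of Results and Techniques

**Hardness Results (Section 4).** For Theorem 5, the only obnoxious robot must walk through the variables and clauses of a formula. The budget allows a main robot to step aside only in a direction in which some main robot has to move anyway. Each literal occurrence provides one such opportunity, which can be spent at its variable or at its clause.

For Theorem 6, a group of main robots pushes obstacles along a path. The cost of pushing depends on the foremost robot alone, which lets us charge the group for spreading out. This enforces the equality constraints of a clique reduction.

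**Collision-Free Movement Near Obnoxious Robots (Section 5).** We start from an idea of Deligkas et al. [6]. Near a junction with enough space, which we call a *hub*, robots can be permuted cheaply, so an obstacle that reaches a hub need not travel much further. Hubs are their "nice vertices". Our Lemmas 12 and 13 are variants of their Lemmas 11 and 10, with proofs included.

An exchange argument bounds the number of moves that *all* robots make in a ball around a hub, whatever their destinations. This splits the graph into three regions. In the *buffer*, only few moves take place. The *pockets* are small, apart from long corridors. The *open region* is never entered by an obnoxious robot.

The formation might be built deep inside a corridor. We show that it can be shifted towards the ends of the corridor at no extra cost. This is the only reason why $X'$ may differ from $X$ in Theorem 2.

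**Collision-Free Movement via Cost Tables (Section 6).** We take a snapshot of the plan before and after each step that touches the buffer. We cannot afford to guess the positions in these snapshots, so we guess colors for them, as in color coding [1]. The guessed colors rule out collisions in the recorded steps, however each robot picks vertices of its colors.

Between the recorded steps, we solve the pockets by exhaustive search. In the open region all robots are interchangeable, so collisions there can be ignored. Each robot is left with its own shortest-path problem, whose solution is one row of a cost table.

## 3 Preliminaries and Known Results

**Parameterized Complexity.** We follow the terminology of [3]. We use perfect hash families in the following form.

**Theorem 7** ([15]). *For an $n$-element set $V$ and an integer $q$, one can compute in $2^{O(q)}n^{O(1)}$ time a family of $2^{O(q)}\log n$ functions $V\to[q]$ such that every set of at most $q$ elements is mapped injectively by some member.*

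**Graph Theory.** Graphs are simple and undirected, and $G=(V,E)$ has $n\ge2$ vertices. The *ball* of radius $D$ around $z$ is the set of vertices at distance at most $D$ from $z$. A graph property $\Pi$ is a class of graphs closed under isomorphism. A member of $\Pi$ is *edge-minimal* if none of its proper spanning subgraphs is in $\Pi$.

**Problem Definition.** We use the model of [14]. Let $R,O\subseteq V$ be disjoint, with $|R|=k\ge1$ and $|O|=\ell$, and put $N=k+\ell$. Robots are named after their starting vertices.

A *placement* maps robots injectively to vertices. In a *step* from one placement to another, every robot stays or *moves* to a neighbor, and no two robots exchange positions. A *plan* is a sequence of steps from the initial placement. Its *length* is the number of moves, and its *end-configuration* is the set of final positions of the main robots.

Thus $\operatorname{opt}(X)$ is the least length of a plan with end-configuration $X$, or $\infty$ if there is none. A plan is *shortest* if it attains this value for its own end-configuration.

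> **Collision-Free Movement to $\Pi$**
>
> *Input:* A graph $G$, disjoint sets $R,O\subseteq V(G)$, and an integer $c$.
>
> *Question:* Is there a set $X$ of $k$ vertices with $G[X]\in\Pi$ and $\operatorname{opt}(X)\le c$?

**First Observations and Results.** A step is *elementary* if it is a *slide* of one robot to a free neighbor or a *rotation* of the robots on a fully occupied cycle. The moves of any step form disjoint directed paths and cycles. Executing each path from its front, we can split the step into elementary ones without changing its length.

The next lemma is folklore (compare [2, 14, 18]).

**Lemma 8.** *Let $Y$ be the set of occupied vertices of a graph $H$, let $Y'\subseteq V(H)$, and let $\sigma:Y'\to Y$ be injective. If $\sum_{y\in Y'}\operatorname{dist}_H(\sigma(y),y)$ is finite, then at most this many slides suffice to occupy all of $Y'$.*

*Proof.* We use induction on the sum. If $Y'\subseteq Y$, we are done. Otherwise, take $y\in Y'\setminus Y$ and a shortest path from $\sigma(y)$ to $y$. Let $u$ be its last occupied vertex, and slide the robot on $u$ to $y$. If $u=\sigma(y')$ for some $y'\ne y$, redefine $\sigma(y')$ as $\sigma(y)$. Then redefine $\sigma(y)$ as $y$. By the triangle inequality, the sum drops by at least $\operatorname{dist}_H(u,y)$. ∎

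**Theorem 9** ([8, Theorems 2.1 and 4.1]). *Let $\Pi$ be decidable. Given $G$ and a cost table $w$, the minimum of $w(X)$ over all $X$ with $G[X]\in\Pi$ can be computed in FPT time with parameter $k$ in each of the following cases:*

- *$\Pi$ is closed under adding edges, and its edge-minimal members have bounded treewidth;*
- *$G$ excludes a fixed minor.*

Costs are finite in [8], but infinite entries can be replaced by a large integer.

## 4 Hardness Results

**Formations of Unbounded Treewidth.** The lower bound in [8] uses costs that forbid a robot to move twice. It does not apply directly to total energy, so we give a reduction.

An instance of **Colored Subgraph** consists of a graph $F$ on $[k]$ and a graph $H$ with a vertex partition $V_1,\dots,V_k$. Every edge of $H$ joins classes $V_i,V_j$ with $ij\in E(F)$. The task is to choose $y_i\in V_i$ such that $y_iy_j\in E(H)$ for all $ij\in E(F)$. This is W[1]-hard in $k$ when $F$ ranges over any decidable class of unbounded treewidth, by Grohe's theorem [12] applied to graphs with individually colored vertices.

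*Proof of Theorem 3(ii).* Let $F$ be edge-minimal in $\Pi$, with $k\ge2$. Obtain $G$ from $H$ by adding, for each $i$, a vertex $r_i$ adjacent to all of $V_i$. Put $R=\{r_1,\dots,r_k\}$, $O=\emptyset$, and $c=k$.

$(\Rightarrow)$ Given a solution, move each $r_i$ to $y_i$.

$(\Leftarrow)$ Let robot $r_i$ end on $x_i$, let $X$ be the end-configuration, and put $I=\{i\mid x_i=r_i\}$. Since $G[X]$ has no isolated vertex, for each $i\in I$ there is an index $p(i)\ne i$ with $x_{p(i)}\in V_i$. The map $p$ is injective. Robots with indices in $p(I)$ make at least two moves, and those with indices outside $I\cup p(I)$ make at least one. These bounds sum to $k$, so they are tight.

Hence $x_j\in V_j$ for $j\notin I\cup p(I)$. For $i\in I$, the vertex $x_{p(i)}$ has a neighbor $u_i\in V_{p(i)}$, and $x_{p(i)}$ is the only neighbor of $r_i$ in $X$. Replace each such $r_i$ by $u_i$. The resulting set $Y$ has one vertex in each class, and $G[X]$ is isomorphic to a spanning subgraph of $H[Y]$. So $H[Y]\in\Pi$. Identifying vertices with their classes makes $H[Y]$ a spanning subgraph of $F$. By minimality, it equals $F$. ∎

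**Remark 10.** Let $\Pi$ consist of the connected 3-regular graphs and all graphs with a vertex of degree at least four. This property is closed under adding edges. Its edge-minimal members include all connected 3-regular graphs, so they have unbounded treewidth. Nevertheless, the case $\ell=0$ is solvable in polynomial time. By Lemma 8 and minimum-weight matching, we can find the cheapest way to occupy a $K_{1,4}$ subgraph. We can likewise evaluate every $X$ that is a component of $G$ or satisfies $|X\setminus R|\le7$.

In any other solution $X$, the graph $G[X]$ is connected and 3-regular, at least eight robots move, and some $v\in X$ has a neighbor $u\notin X$. Take the robots that end on $v$, on its three neighbors in $X$, and on a vertex at distance two from $v$ in $G[X]$. Reassigning the last one to $u$ yields a $K_{1,4}$ and costs at most three more moves. Dropping the assignments of all other robots saves at least three. So $X$ is no better than a solution already found.

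**One Obnoxious Robot.** Like Molter and Zehavi [14], we reduce from **Linked Planar 3-SAT** and let one robot traverse first the variables and then the clauses. An instance is a 3-CNF formula with a plane drawing of its incidence graph together with a cycle through the variables $x_1,\dots,x_\nu$ and then the clauses $C_1,\dots,C_\mu$. Satisfiability is NP-hard even if every variable occurs at most three times, the positive occurrences lie inside the cycle, and the negative ones lie outside [17, Theorem 10].

**Construction 1.** We first build the *spine*. Take vertices $s=b_0,b_1,\dots,b_\nu$. Join $b_{i-1}$ to $b_i$ by a *positive* and a *negative* path, each with three inner vertices. For each occurrence $e$ of $x_i$, designate a distinct inner vertex $u_e$ on the path of its sign, in the order given by the drawing. Append a path $b_\nu,v_{C_1},\dots,v_{C_\mu},t$.

The vertices $u_e$ and $v_C$ are *ports*. All other spine vertices except $t$ are *gaps*. The distance from $s$ to $t$ is $m=4\nu+\mu+1$. Put $D=m+1$ and add the following.

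- For each occurrence $e$, say in clause $C$, add vertices $h_e$ and $z_e$. Join each of them to both $u_e$ and $v_C$ by new paths of length $D$.
- For each gap $g$, attach a path of length $D$ ending in a new vertex $z_g$.

The obnoxious robot starts on $s$. Main robots start on all vertices except $t$, the gaps, and the vertices $h_e$. The set $X^\star$ consists of all vertices except $t$ and the vertices $z_e$ and $z_g$, so $|X^\star|=|R|$. If there are $p$ occurrences and $p'$ gaps, we set $c=D(2p+p')+m$.

*Proof of Theorem 5.* The construction takes polynomial time. The graph is planar: draw the spine along the cycle, and draw the paths through $h_e$ and $z_e$ side by side along the edge $e$.

$(\Rightarrow)$ Given a satisfying assignment, choose a true occurrence in each clause. Put $a_e=v_C$ if $e$ is chosen for $C$, and $a_e=u_e$ otherwise. These ports are distinct. For each $e$, shift the $D$ robots on the path from $a_e$ to $h_e$ one vertex towards $h_e$. This frees all clause ports and all ports of false occurrences, so the obnoxious robot can walk to $t$ in $m$ moves. Now shift the robots on the paths from $z_e$ to $a_e$ and from $z_g$ to $g$ one vertex towards the spine. We reach $X^\star$ with exactly $c$ moves.

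$(\Leftarrow)$ Define a potential $\varphi$ that is zero on the spine. At distance $j$ from the spine, let it be $j$ on the paths to the vertices $h_e$, and $-j$ on the paths to the vertices $z_e$ and $z_g$. Then
$$\sum_{v\in X^\star}\varphi(v)-\sum_{v\in R}\varphi(v)=D(2p+p').$$
A move changes the potential by at most one, so the main robots make at least $D(2p+p')$ moves. The obnoxious robot must end outside $X^\star$. The unique such vertex within distance $m$ of $s$ is $t$.

In a plan of length at most $c$, the obnoxious robot therefore follows a shortest $s$–$t$ path $J$, which lies in the spine. Moreover, every move of a main robot increases $\varphi$.

Let $H_e$ be the set of vertices of positive potential on the two paths to $h_e$. No robot leaves $H_e$, and $H_e$ initially has one free vertex. Hence at most one robot enters it. Every main robot that starts on a port of $J$ has to move. Its first move enters a set $H_e$ attached to that port.

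Set $x_i$ to true if and only if $J$ uses its negative path. For a clause $C$, let $H_e$ be the set entered by the robot from $v_C$. The robot on $u_e$ then cannot move, so $u_e$ is not on $J$. This means that the occurrence $e$ satisfies $C$. ∎

**A Separate Communication Graph.** We reduce from **Multicolored Clique**, which is W[1]-hard in the number $\kappa$ of colors [10]. Assume $\kappa\ge3$, and number the vertices of each color $1,\dots,\nu$.

**Construction 2.** Put $d=\kappa-1$, $y(a,j)=a\kappa^3+j$, and $M=y(\nu,\kappa)$. The forest $G$ has two kinds of components.

- The *lane* of color $i$ is a path on the vertices $(i,p)$ with $-2d<p\le M+d$. Main robots start at $p=-2d+1,\dots,-d$, and obnoxious robots at $p=-d+1,\dots,0$.
- The *selector* of a pair of colors $\{i,j\}$ is a subdivided star with a main robot on its center. For each edge $e$ between vertex $a$ of color $i$ and vertex $b$ of color $j$, it has a leg of length $4M+1-2y(a,j)-2y(b,i)$. The leg ends in the *tip* $t_e$.

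In $G'$, all tips form a clique, and the tip $t_e$ above is also adjacent to $(i,y(a,j))$ and $(j,y(b,i))$. There are no other edges. Finally, put
$$\beta=d^2+\sum_{p=d}^{2d-1}p,\qquad c_0=\kappa\beta+\binom\kappa2(4M+1),\qquad c=c_0+\kappa d^2.$$

*Proof of Theorem 6.* The construction takes polynomial time, and $k+\ell=O(\kappa^2)$.

Suppose that an end-configuration $X$ is connected in $G'$. Every selector robot ends on a tip, and thereby selects an edge. Let $a_{ij}$ be the endpoint of color $i$ of the edge selected for $\{i,j\}$, and put $y_{ij}=y(a_{ij},j)$. In lane $i$, only the $d$ positions $y_{ij}$ with $j\neq i$ are adjacent to occupied tips. The main robots of the lane must end exactly there. Conversely, every selection of edges gives a connected set $X$ in this way.

Let $y_i=\max_{j\ne i}y_{ij}$. Robots on a path keep their order, so each obnoxious robot of lane $i$ makes at least $y_i+d$ moves. The lane thus costs at least $\beta+dy_i+\sum_{j\ne i}y_{ij}$. Moving its robots one by one, foremost first, attains this bound. Adding the selectors gives
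$$\operatorname{opt}(X)=c_0+\sum_i\sum_{j\ne i}(y_i-y_{ij}).$$
If $a_{ij}$ is independent of $j$ for every $i$, then each of the $\kappa d$ terms is at most $d$. Otherwise, some term is at least $\kappa^3-d>\kappa d^2$. So $\operatorname{opt}(X)\le c$ if and only if the selected edges form a multicolored clique. ∎

## 5 Collision-Free Movement Near Obnoxious Robots

We now fix an input $G,R,O,S$ of Theorem 2 and study its shortest plans.

**Hubs.** The following notion is due to Deligkas et al. [6].

**Definition 11.** A vertex $z$ is a *hub* if there are disjoint sets $A_1,A_2\subseteq V\setminus\{z\}$ of size $N$ such that $G[A_1\cup\{z\}]$ and $G[A_2\cup\{z\}]$ are connected, and $z$ has a neighbor $x\notin A_1\cup A_2$.

All hubs can be found in $2^{O(N)}n^{O(1)}$ time. Apply Theorem 7 with $q=2N+1$, and try every function and every partition of $[q]$ into three classes. Check that $z$ reaches $N$ other vertices through each of the first two classes, and that it has a neighbor in the third.

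**Lemma 12.** *Let $K$ be a component of the graph obtained from $G$ by deleting all hubs. Fewer than $6N$ hubs are adjacent to $K$. All vertices of $K$ have degree at most $2N$ in $G$, and at most $30N^2$ of them have degree other than two.*

*Proof.* A vertex with $2N+1$ neighbors is a hub, which gives the degree bound. Let $T$ be a spanning tree of $K$ with every adjacent hub attached as a leaf. Suppose that $T$ has $\lambda\ge6N$ leaves.

Suppress the vertices of degree two in $T$ and take a centroid with respect to the leaves. This is a vertex $z\in K$ with at least three branches in $T$, each containing at most $\lambda/2$ leaves. Set aside a branch with the fewest leaves. The remaining branches contain at least $2\lambda/3$ leaves.

Some group of these branches has between $\lambda/6$ and $\lambda/2$ leaves: take a single branch with at least $\lambda/6$ leaves if there is one, and collect branches greedily otherwise. The other remaining branches also have at least $\lambda/6\ge N$ leaves in total. These two groups contain suitable sets $A_1$ and $A_2$, and the branch set aside provides $x$. So $z$ is a hub, a contradiction. Hence $T$ has fewer than $6N$ leaves, which proves the first claim.

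Next, let $u_{-2N},\dots,u_{2N}$ be a path in $G$ such that $u_0$ has a third neighbor $x$. We claim that $u_0$ is a hub. If $x\notin\{u_{-N},\dots,u_N\}$, use the $N$ vertices on either side of $u_0$. Otherwise, by symmetry, $x=u_j$ with $2\le j\le N$. Then use $\{u_{-N},\dots,u_{-1}\}$, $\{u_j,\dots,u_{j+N-1}\}$, and the neighbor $u_1$.

Every path therefore contains at most $4N$ vertices of $K$ of degree at least three. The tree $T$ is covered by fewer than $6N$ paths, and fewer than $6N$ vertices of $K$ have degree at most one. The last claim follows from $24N^2+6N\le30N^2$. ∎

Put $\rho(D)=6N^3+4ND$ and $\gamma(D)=(2N+1)\rho(D)$.

**Lemma 13.** *Let $Q$ be the ball of radius $D\ge N$ around a hub $z$. Any two placements in $Q$ of the same set of at most $N$ robots can be transformed into each other by at most $\rho(D)$ slides in $G[Q]$.*

*Proof.* The sets $A_1,A_2$ and the vertex $x$ of Definition 11 lie in $Q$. List $A_1$ as $a_1,\dots,a_N$ by non-increasing distance from $z$ in $G[A_1\cup\{z\}]$. A shortest path from $z$ to $a_i$ in this graph avoids $a_1,\dots,a_{i-1}$ and has length at most $N$. So $A_1$, filled in this order, acts as a stack. The same holds for $A_2$, and $x$ can hold one more robot. A transfer between two of these three stores takes at most $2N$ slides.

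The graph $G[Q]$ has diameter at most $2D$. By Lemma 8, each of the two placements can be gathered in the first stack, in some order, with at most $2ND$ slides. Slides are reversible, so it remains to reorder the stack.

To reinsert a robot at another height, transfer the robots above it to the second stack and put it on $x$. Then transfer robots between the stacks until the desired place is exposed, return the robot, and empty the second stack onto the first. This takes at most $3N$ transfers. Any order can be reached by $N$ reinsertions, hence by at most $6N^3$ slides. ∎

The next lemma holds regardless of the number of vertices in the ball and of the end-configuration.

**Lemma 14.** *Let $Q$ be the ball of radius $D\ge N$ around a hub. In every shortest plan:*

- *(i) an obnoxious robot makes at most $\gamma(D)$ moves after it is first in $Q$;*
- *(ii) at most $\gamma(D)+2N$ moves start or end in $Q$.*

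*Proof.* Let the plan have placements $\pi_0,\dots,\pi_{t^*}$. For a robot $r$ that visits $Q$, let $a_r$ be the first time at which it is in $Q$. Let $b_r$ be the last such time if $r$ is a main robot, and put $b_r=t^*$ otherwise. We say that $r$ is *held* at time $t$ if $a_r\le t\le b_r$. A move of $r$ from time $t$ to $t+1$ is *inner* if $a_r\le t<b_r$.

Every move counted in (i) is inner. So is every move counted in (ii), with at most two exceptions per robot. It suffices to show that there are at most $\gamma(D)$ inner moves.

We build a second plan with the following invariant. After simulating time $t$, all held robots are somewhere in $Q$, and every other robot $r$ is on $\pi_t(r)$, which is outside $Q$. This holds for $t=0$. To simulate the next step, put
$$I=\{r\mid a_r=t+1\},\qquad F=\{r\mid b_r=t\}.$$
If $I\cup F\ne\emptyset$, we first rearrange the held robots by Lemma 13. We put each $r\in F$ on $\pi_t(r)$, and the other held robots on $Q\setminus(\pi_t(F)\cup\pi_{t+1}(I))$. There is enough room because $|Q|\ge N$.

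Then the robots in $F$ and the robots not held at time $t$ perform their original step, while all others wait. The robots that follow the original step do not collide with each other. Inside $Q$ they use only $\pi_t(F)\cup\pi_{t+1}(I)$, so they do not collide with waiting robots either. The invariant is preserved.

At the end, one more rearrangement puts every held main robot $r$ on $\pi_{t^*}(r)\in Q$. The second plan has the same end-configuration as the first. It omits all inner moves and adds at most $2N+1$ rearrangements, of total length at most $\gamma(D)$. As the first plan is shortest, it has at most $\gamma(D)$ inner moves. ∎

**Three Regions.** Delete all hubs, and let $U$ be the union of the resulting components that contain a vertex of $O$. A *gate* is a hub that lies in $O$ or has a neighbor in $U$. By Lemma 12, there are at most $6N^2$ gates. Put $L=\gamma(N)$, and partition $V$ into

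- the *buffer* $B$, the union of the balls of radius $L$ around the gates;
- the *pockets* $P=U\setminus B$;
- the *open region* $W=V\setminus(U\cup B)$.

Every neighbor of $U$ outside $U$ is a gate, so no edge joins $P$ and $W$. A step is a *buffer step* if one of its moves starts or ends in $B$. Put $\tau=6N^2(\gamma(L)+2N)=O(N^8)$.

**Lemma 15.** *A shortest plan has at most $\tau$ buffer steps, and no obnoxious robot visits $W$ in it.*

*Proof.* For the first claim, apply Lemma 14(ii) with $D=L$ to every gate. For the second, note that an obnoxious robot stays in $U$ until it is first on a hub, and that this hub is a gate. By Lemma 14(i) with $D=N$, it makes at most $L$ further moves. So it remains in $B$. ∎

**Corridors.** Call a vertex of $U$ *plain* if it has degree two in $G$ and is not in $R\cup O\cup S$. By Lemma 12, only $O(N^3)$ vertices of $U$ are not plain, and each has at most $2N$ neighbors. Every component of $G[U]$ contains a vertex of $O$. Hence each component of the graph induced by the plain vertices is adjacent to a non-plain vertex of $U$. These components are therefore paths, and there are $O(N^4)$ of them.

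Each vertex of $B$ is connected to a hub within $B$, so $B$ meets such a path in a prefix and a suffix. We call the rest of the path a *corridor*. A corridor $v_1,\dots,v_m$ is *long* if $m>6N$, and its *middle* is then $\{v_{3N+1},\dots,v_{m-3N}\}$. Let $P^\circ$ be $P$ without all middles. Then $|P^\circ|=O(N^5)$.

A cycle that meets a corridor contains all of it. In particular, no rotation meets a long corridor.

A plan is *tidy* if its steps are elementary and, whenever a robot is in a middle, there is a next step and it is a slide of that robot. We call $X$ and $X'$ *similar* if $G[X]\cong G[X']$ and $X\cap S=X'\cap S$.

**Lemma 16.** *If $\operatorname{opt}(X)<\infty$, then there is a tidy shortest plan of length at most $\operatorname{opt}(X)$ whose end-configuration is similar to $X$.*

*Proof.* Among all plans with an end-configuration similar to $X$, take one of minimum length, with elementary steps. We modify it for one long corridor at a time, preserving similarity and never increasing the length. The result is then again a shortest plan.

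Let $C=v_1,\dots,v_m$ be a long corridor, drawn from left to right. Let $v_0$ and $v_{m+1}$ be its outer neighbors, which may coincide. Initially $C$ is empty, and robots in $C$ keep their order. A *stay* of a robot begins with a slide into $C$. It ends with the next slide of that robot out of $C$, or with the end of the plan. It is a *left* or *right* stay according to the end at which the robot enters.

*A lower bound.* Consider a left stay that ends at index $y\in\{0,\dots,m+1\}$. Let $h\le N$ be the largest rank from the left that the robot has among the robots in $C$ during this stay. The robot must reach $v_h$, so the stay contains at least $h+|y-h|$ moves. Right stays are symmetric.

*Moving only when necessary.* Delete all slides between two vertices of $C$, keep all other steps, and insert the following slides.

- Just before a robot enters from the left, shift the maximal occupied prefix of $C$ one vertex to the right. Treat entries from the right symmetrically.
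- Just before a robot leaves, walk it straight to the end of $C$ at which it leaves. The order of the robots is unchanged, so its way is free.
- After the last step, walk the robots in $C$ straight to their final positions. First move those that go right, rightmost first. Then move those that go left, leftmost first.

Robots on left stays wait at indices at most $N$, and robots on right stays at indices at least $m+1-N$. So a robot is only ever pushed away from the end at which it entered.

If a robot on a left stay is pushed to $v_i$, it has rank $i$ after the entry, so $i\le h$. Its stay now contains $h'+|y-h'|$ moves for some $h'\le h$. This expression is non-decreasing in $h'$, so the plan has not become longer.

*Changing the final positions.* A *block* is a maximal run of consecutive final positions in $C$, of main or obnoxious robots. It is *loose* if it lies within $v_{N+1},\dots,v_{m-N}$. A loose block is *left-heavy* if at least half of its robots are on left stays, and *right-heavy* otherwise. All robots on left stays precede all robots on right stays. Hence all left-heavy blocks precede all right-heavy ones.

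Process the left-heavy blocks from left to right. Shift each as far left as possible while keeping it loose and keeping a free vertex between it and the preceding block. A shift by one shortens the final walk of each of its robots on a left stay by one, and lengthens that of each other robot in the block by one. So the length does not increase. Treat the right-heavy blocks symmetrically.

From $v_{N+1}$ to the end of the last left-heavy block, every free vertex is now followed by an occupied one. Thus all left-heavy blocks lie within $v_1,\dots,v_{3N}$. Likewise, the right-heavy blocks avoid the middle. So do the blocks that are not loose, as they have at most $N$ vertices. Before and after the shifts, a loose block has no occupied neighbor outside itself and contains no vertex of $S$. The end-configuration therefore remains similar to $X$.

A robot is now in the middle of $C$ only during an uninterrupted walk that ends outside the middle. We inserted slides only before entries and exits of $C$ and at the very end. At those moments, no robot is in the middle of a corridor treated earlier, so such walks stay uninterrupted. After all long corridors are treated, the plan is tidy. ∎

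## 6 Collision-Free Movement via Cost Tables

We now prove Theorem 2 and derive the algorithms from it.

**Motion in the Pockets.** For each set of robots, form a weighted graph whose nodes are the placements of this set in $P^\circ$. It has two kinds of edges:

- a rotation in $G[P^\circ]$, weighted by its length;
- the relocation of one robot along a path in $G[P]$ that avoids the other robots, weighted by the length of a shortest such path.

Let $d_P$ denote distance in these graphs. They have $2^{N^{O(1)}}$ nodes in total, so all values of $d_P$ can be computed in $2^{N^{O(1)}}n^{O(1)}$ time.

**Sketches.** We use snapshots numbered $0,\dots,2\tau+1$. The transition from $i$ to $i+1$ represents a buffer step if $i$ is odd, and a period without buffer steps if $i$ is even.

Put $q=N(2\tau+2)$ and take the family of Theorem 7. For a function $f$ in this family, define the *label* of a vertex by
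$$\lambda_f(v)=\begin{cases}(P,v)&\text{if }v\in P^\circ,\\ (B,f(v))&\text{if }v\in B,\\ (W,f(v))&\text{if }v\in W.\end{cases}$$
Vertices in middles have no label. The first entry of a label is its *kind*.

**Definition 17.** A *sketch* consists of a function $f$ from the family and maps $s_0,\dots,s_{2\tau+1}$ from $R\cup O$ to labels, such that:

- (S1) every $s_i$ is injective;
- (S2) no obnoxious robot receives a label of kind $W$;
- (S3) for odd $i<2\tau$, no distinct robots $r,r'$ satisfy both $s_i(r)=s_{i+1}(r')$ and $s_i(r')=s_{i+1}(r)$;
- (S4) for even $i$ and every robot $r$, the labels $s_i(r)$ and $s_{i+1}(r)$ have the same kind.

The number of sketches is at most $2^{O(q)}(|P^\circ|+2q)^q\log n=2^{N^{O(1)}}\log n$.

Fix a sketch. A *track* of a robot $r$ is a sequence of vertices $r=v_0,v_1,\dots,v_{2\tau+1}$ with $\lambda_f(v_i)=s_i(r)$ for all $i$. Its cost is the sum of the following terms over $i=0,\dots,2\tau$.

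| Transition | Cost of going from $v_i$ to $v_{i+1}$ |
|---|---|
| $i$ odd | $0$ if they are equal, $1$ if they are adjacent, $\infty$ otherwise |
| $i$ even, kind $B$ | $0$ if they are equal, $\infty$ otherwise |
| $i$ even, kind $W$ | $\operatorname{dist}_{G[W]}(v_i,v_{i+1})$ |
| $i$ even, kind $P$ | $0$ |

For even $i$, the labels of kind $P$ in $s_i$ and $s_{i+1}$ describe two placements of the same robots in $P^\circ$. The *pocket cost* of this transition is their distance $d_P$. The *offset* of the sketch is the sum of all pocket costs and, for each obnoxious robot, the cost of its cheapest track. A minimum over no tracks is $\infty$.

The *table of the sketch* is defined as follows. Let $w(r,v)$ be the least cost of a track of the main robot $r$ that ends in $v$. Then add the offset to all entries of one fixed main robot.

Each row is computed in polynomial time by a shortest-path search in a layered graph. The table is separated because $s_{2\tau+1}$ is injective. Let $\mathcal T$ be the family of the tables of all sketches.

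**Lemma 18.** *For every $w\in\mathcal T$ and every set $X$ of $k$ vertices, $\operatorname{opt}(X)\le w(X)$.*

*Proof.* Assume that $w(X)<\infty$. Choose a track for every robot such that the main robots end on $X$, and the track costs and pocket costs sum to $w(X)$. Let $\pi_i(r)$ be the vertex with index $i$ on the track of $r$. By (S1), each $\pi_i$ is a placement, and $\pi_0$ is the initial one.

We show how to get from $\pi_i$ to $\pi_{i+1}$, up to a permutation of the main robots, within the total cost of this transition. This suffices, because the main robots can be renamed after each transition.

Let $i$ be odd. Every robot stays or moves to a neighbor, and by (S3) no two robots exchange positions. So the transition is a step, and its length is the sum of the track costs.

Let $i$ be even. By (S4), every robot is in the same region in both placements. The robots in $B$ do not move. The robots in $P$ can be moved inside $G[P]$ at the pocket cost. The robots in $W$ are all main robots by (S2). Lemma 8, applied in $G[W]$, brings them onto their new set of positions within the sum of their track costs. The three regions are disjoint, so these motions do not interfere. ∎

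**Lemma 19.** *If a tidy shortest plan has end-configuration $X'$, then $w(X')$ is at most its length for some $w\in\mathcal T$.*

*Proof.* By Lemma 15, the plan has at most $\tau$ buffer steps. Append idle steps and count them as buffer steps, so that there are exactly $\tau$. Let $\pi_0$ and $\pi_{2\tau+1}$ be the first and last placements. Let $\pi_{2j-1}$ and $\pi_{2j}$ be the placements just before and just after the $j$th buffer step.

In a tidy plan, a placement with a robot in a middle is both preceded and followed by a slide inside a corridor. Such a slide is not a buffer step. Hence no $\pi_i$ uses a middle.

These placements use at most $q$ vertices. Choose $f$ injective on them, and put $s_i=\lambda_f\circ\pi_i$. Then $\lambda_f$ is injective on these vertices, so (S1) and (S3) hold because the plan is collision-free. Lemma 15 gives (S2). Between buffer steps, no robot enters or leaves $B$, and no edge joins $P$ and $W$. This gives (S4), so we have a sketch.

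The positions of each robot in $\pi_0,\dots,\pi_{2\tau+1}$ form a track. For odd $i$, the track costs sum to the length of the buffer step. For even $i$, the robots in $B$ stand still, and each robot in $W$ makes at least as many moves as its track is charged.

It remains to bound the pocket cost for even $i$. The robots in $P$ perform rotations and slides within $P^\circ$, and walks that pass through a middle. By tidiness, each such walk is an uninterrupted relocation of one robot between vertices of $P^\circ$. So the pocket cost is at most the number of moves made in $P$ during the transition.

Summing over all transitions shows that the table of this sketch has the required value on $X'$. ∎

*Proof of Theorem 2.* We compute the hubs, the three regions, the distances $d_P$, and the table of every sketch. The bounds on the time and on $|\mathcal T|$ were shown above. Part (a) is Lemma 18. Part (b) follows from Lemmas 16 and 19. ∎

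If there is no long corridor, every plan with elementary steps is tidy, and Lemma 19 gives part (b) with $X'=X$. This applies, for instance, to all graphs of minimum degree at least three. On such graphs, the problem of Theorem 6 is FPT in $k+\ell$: apply Theorem 9 to $G'$ and each table.

**Finding the Formation.** Theorem 2 with $S=\emptyset$ gives, for every graph property $\Pi$,
$$\min_{G[X]\in\Pi}\operatorname{opt}(X)=\min_{w\in\mathcal T}\ \min_{G[X]\in\Pi}w(X).\tag{1}$$

*Proof of Theorem 1.* For every $w\in\mathcal T$ and every tree $F$ on the vertex set $R$, we minimize $\sum_r w(r,\sigma(r))$ over all homomorphisms $\sigma:F\to G$. Root $F$. The least cost $\mu(r,v)$ for the subtree of $r$, subject to $\sigma(r)=v$, satisfies
$$\mu(r,v)=w(r,v)+\sum_{r'\text{ child of }r}\ \min_{vv'\in E}\mu(r',v').$$
So the minimum can be computed in polynomial time. Since $w$ is separated, every homomorphism of finite cost is injective, and its image is a connected set of $k$ vertices. Conversely, every bijection from $R$ to a connected set is a homomorphism from some tree $F$. There are at most $k^k$ trees, so we obtain the right-hand side of (1) in the claimed time. ∎

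*Proof of Theorems 3(i) and 4.* Theorems 3(i) and 4(ii) follow from (1) by applying Theorem 9 to each table. For Theorem 4(i), apply Theorem 2 with $S=X^\star$. The only set of $k$ vertices similar to $X^\star$ is then $X^\star$ itself, so $\operatorname{opt}(X^\star)=\min_{w\in\mathcal T}w(X^\star)$. Each value $w(X^\star)$ is the cost of a minimum-weight perfect matching. ∎

## 7 Conclusion

When $k+\ell$ is the parameter, collisions with obnoxious robots can be accounted for before any formation is considered. This requires that the formation be judged in the graph on which the robots move (Theorem 6). It also requires that $k$ be part of the parameter, even for one obstacle (Theorem 5). We leave the following questions open.

- Our dependence on $N=k+\ell$ is $2^{O(N^9\log N)}$, and we have not optimized it. Can a connected formation be found in $2^{O(N\log N)}n^{O(1)}$ time?
- Is the problem with a separate communication graph FPT in $k$ for every fixed $\ell$?
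- Which properties closed under adding edges are tractable if isolated robots are allowed? For $\ell=0$, Remark 10 shows that treewidth alone does not decide this.
- Does Theorem 1 have an analogue for the makespan?
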